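# AN INVERSE MAPPING THEOREM FOR FINITELY MANY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the inverse $F^{-1}$ of a set-valued map is pseudo-Lipschitz and locally has at most $Q$ values. We prove that $(f+F)^{-1}$ locally has at most $2^{Q-1}$ values when $f$ has vanishing strict derivative, and that this number is attained on the real line. We also study the largest number of fixed points of a set-valued contraction on a complete metric space with constant $\lambda$ and at most $Q$ values. It is exactly $2^{Q-1}$ for $\lambda<1/3$. It is $(Q!)^k e^{O(Q)}$ for each fixed $\lambda$ with $\lambda_k<\lambda<\lambda_{k+1}$, where $\lambda_k$ is the positive root of $\lambda+2\lambda^{k+1}=1$.

*2020 Mathematics Subject Classification.* Primary 49J53; Secondary 47H04, 47J07, 54H25, 90C31.

*Key words and phrases.* Set-valued map, inverse function, pseudo-Lipschitz map, number of fixed points, Kraft inequality.

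---

This paper asks how many solutions a small perturbation can create. The inverse mapping theorem of Dontchev and Hager [3] concerns a set-valued map $F$ from a complete metric space to a linear space with an invariant metric. It shows that several Lipschitz properties pass from $F^{-1}$ to $(f+F)^{-1}$ when $f$ has vanishing strict derivative. In these properties the number of values is either one or unrestricted. We treat the cases in between. Having at most two values is inherited, but having at most $Q$ values is not inherited for any $Q\ge3$: the sharp bound for the perturbed map is $2^{Q-1}$. We also determine, up to an exponential factor and apart from a sequence of threshold constants, how many fixed points a contraction with at most $Q$ values can have.

In a metric space $(X,\rho)$, we write $B_a(x)$ for the closed ball and $e(B,A)=\sup_{x\in B}\operatorname{dist}(x,A)$ for the excess. The cardinality of a set $A$ is $|A|$, and $s^+=\max\{s,0\}$. A set-valued map $\Phi$ is *$\lambda$-Lipschitz* if
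$$e(\Phi(u_1),\Phi(u_2))\le\lambda\rho(u_1,u_2)\quad\text{for all }u_1,u_2 .$$
A map $A$ from a metric space $(Y,d)$ to subsets of $X$ is *pseudo-Lipschitz around* $(y_0,x_0)\in\operatorname{graph}A$ with constant $\gamma$ if there are $\alpha,\beta>0$ such that
$$e(A(y_1)\cap B_\alpha(x_0),A(y_2))\le\gamma\, d(y_1,y_2)\quad\text{for }y_1,y_2\in B_\beta(y_0).$$
A function is *strictly stationary* at $x_0$ if, for each $\varepsilon>0$, it is $\varepsilon$-Lipschitz on some neighborhood of $x_0$.

For the stability of the pseudo-Lipschitz property and of single-valued Lipschitz localizations, see [3, 5, 11]. Set-valued contractions go back to Nadler [8], and Schirmer [13] asked which properties of their values pass to their fixed point sets. Saint Raymond [12] showed that compactness does. The result closest to ours is that of Banakh and Novosad [1], who showed that a finite-valued contraction has finitely many fixed points. Topological methods give lower bounds for continuous maps with exactly $n$ values [14]; for maps with at most $n$ values, see [7]. We know of no earlier sharp upper bound, for fixed points or for perturbed inverses.

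For an integer $Q\ge1$, we consider two properties of a map $A$ around $(y_0,x_0)\in\operatorname{graph}A$.

**(L4)$_Q$** $A$ is pseudo-Lipschitz around $(y_0,x_0)$, and there are $\alpha,\beta>0$ such that $|A(y)\cap B_\alpha(x_0)|\le Q$ for $y\in B_\beta(y_0)$.

**(L3)$_Q$** $A$ has a set-valued selection with property (L4)$_Q$. That is, some map $G$ with $(y_0,x_0)\in\operatorname{graph}G\subset\operatorname{graph}A$ satisfies (L4)$_Q$.

The *constant* of either property is the pseudo-Lipschitz constant involved. For $Q=1$, these are the properties (L4) and (L3) of [3].

For $k=0,1,2,\dots$, let $\lambda_k$ be the positive root of
$$\lambda+2\lambda^{k+1}=1 .$$
Thus $\lambda_0=1/3$, $\lambda_1=1/2$, $\lambda_2\approx0.590$, $\lambda_3\approx0.648$, and $\lambda_k$ increases to $1$. Our first result is

**Theorem 1** (inverse mapping). *Let $X$ be a complete metric space, $Y$ a linear space with an invariant metric, and $F$ a map from $X$ to subsets of $Y$ with $y_0\in F(x_0)$. Let $f:X\to Y$ be $\varepsilon$-Lipschitz near $x_0$, and let $i\in\{3,4\}$. Suppose that $F^{-1}$ has property $(\mathrm Li)_Q$ around $(y_0,x_0)$ with constant $\gamma$, and that $0<\lambda:=\gamma\varepsilon<1$. Then $(f+F)^{-1}$ has property $(\mathrm Li)_{Q'}$ around $(y_0+f(x_0),x_0)$, where*

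(i) *$Q'=2^{Q-1}$ if $\lambda<1/3$, and in particular if $f$ is strictly stationary at $x_0$;*

(ii) *$Q'=\lfloor (CQ^k)^{Q-1}\rfloor$ if $\lambda<\lambda_{k+1}$, with $C$ depending only on $\lambda$ and $k$.*

*For every $Q$, the number in* (i) *is the least possible, even for $f(x)=x^2$ and $x_0=0$. This is so with $X=Y=\mathbf R$ for $i=4$, and with $X=Y=\mathbf C$ for $i=3$.*

Let $N(Q,\lambda)$ be the supremum of the number of fixed points of $\Phi$, taken over all complete metric spaces $X$ and all $\lambda$-Lipschitz maps $\Phi$ from $X$ to nonempty subsets of $X$ with at most $Q$ points.

**Theorem 2** (number of fixed points).

(i) *If $0<\lambda<1/3$, then $N(Q,\lambda)=2^{Q-1}$. If $1/3<\lambda<1$ and $Q\ge3$, then $N(Q,\lambda)>2^{Q-1}$. Both lower bounds are realized on $\mathbf R$.*

(ii) *If $k\ge0$ and $\lambda_k<\lambda<\lambda_{k+1}$, then there is a constant $C=C(\lambda)$ such that*
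$$C^{-Q}(Q!)^k\le N(Q,\lambda)\le C^{Q}(Q!)^k\quad\text{for all }Q .$$
*The lower bound is realized on compact convex subsets of finite-dimensional normed spaces, of dimension depending on $Q$ and $\lambda$.*

So the growth in $Q$ is exponential for $\lambda<1/2$, and it gains a factor $Q!$ at each of $\lambda_1,\lambda_2,\dots$. We do not determine the growth at these thresholds themselves, where monotonicity in $\lambda$ places it between the two adjacent rates.

All the upper bounds come from

**Lemma** (counting). *Let $S$ be a finite nonempty subset of a metric space $(X,\rho)$, let $U=\{u\in X:\operatorname{dist}(u,S)\le\operatorname{diam}S\}$, and let $0<\lambda<1$. Let $\Phi$ map $U$ to finite subsets of $X$, with*
$$\operatorname{dist}(z,\Phi(u))\le\lambda\rho(z,u)\quad\text{for all }z\in S,\ u\in U.\tag{1}$$

(a) *If $\lambda<1/3$, then $\displaystyle\sum_{x\in S}2^{\,1-|\Phi(x)|}\le1$.*

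(b) *If $\lambda<\lambda_{k+1}$ and $|\Phi(u)|\le Q$ on $U$, then $|S|\le(CQ^k)^{Q-1}$, with $C$ depending only on $\lambda$ and $k$.*

Part (a) has the form of Kraft's inequality for binary prefix codes [2, Chapter 5]. We prove the theorems first and return to the lemma afterwards.

*Proof of Theorem 1.* If $G$ is a selection of $F^{-1}$, then $(f+G^{-1})^{-1}$ is a selection of $(f+F)^{-1}$. Hence it suffices to prove (i) and (ii) for $i=4$. Since the metric of $Y$ is invariant, we may assume that $y_0=f(x_0)=0$.

Choose $\alpha,\beta>0$, with $4\gamma\beta<\alpha$, so that both conditions in (L4)$_Q$ hold for $F^{-1}$ with these radii and $f$ is $\varepsilon$-Lipschitz on $B_\alpha(x_0)$. Put $\Psi(y)=F^{-1}(y)\cap B_\alpha(x_0)$. For $y_1,y_2\in B_\beta(0)$, every point of $\Psi(y_1)\cap B_{\alpha/2}(x_0)$ is at distance at most $2\gamma\beta<\alpha/2$ from $F^{-1}(y_2)$. Therefore
$$e(\Psi(y_1)\cap B_{\alpha/2}(x_0),\Psi(y_2))\le\gamma\, d(y_1,y_2).$$
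Fix $\gamma^+>\gamma/(1-\lambda)$ and positive $a,b$ with $a\le\alpha/2$, $b+\varepsilon a\le\beta$, and $3\gamma^+b\le a$. For $y\in B_b(0)$ and $u\in B_a(x_0)$, define $\Phi_y(u)=\Psi(y-f(u))$. This set has at most $Q$ points, the fixed points of $\Phi_y$ form the set $(f+F)^{-1}(y)\cap B_a(x_0)$, and
$$e(\Phi_y(u_1)\cap B_a(x_0),\Phi_y(u_2))\le\lambda\rho(u_1,u_2).\tag{2}$$

Let $S$ be a finite nonempty subset of $(f+F)^{-1}(y)\cap B_{a/3}(x_0)$. Then $U\subset B_a(x_0)$, and (2) with $u_1=z$ gives (1). The lemma yields $|S|\le Q'$.

The pseudo-Lipschitz property is obtained as in [3]. The fixed point lemma of that paper states that a closed-valued map $\Phi$ on a complete metric space has a fixed point in $B_r(\xi)$ if
$$\operatorname{dist}(\xi,\Phi(\xi))<r(1-\lambda)\quad\text{and}\quad e(\Phi(u_1)\cap B_r(\xi),\Phi(u_2))\le\lambda\rho(u_1,u_2)\ \text{ on }B_r(\xi).$$
Let $y'\ne y''$ be in $B_b(0)$, let $\xi\in(f+F)^{-1}(y')\cap B_{a/3}(x_0)$, and put $r=\gamma^+d(y',y'')$. Then $B_r(\xi)\subset B_a(x_0)$, and
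$$\operatorname{dist}(\xi,\Phi_{y''}(\xi))\le\gamma\, d(y',y'')<r(1-\lambda).$$
By (2), the set $(f+F)^{-1}(y'')$ meets $B_r(\xi)$. This proves (i) and (ii).

To prove sharpness, we first construct contractions with many fixed points. Let $\mathbf K$ be $\mathbf R$ or $\mathbf C$, and let $\lambda>0$ be arbitrary. A *$(Q,\lambda)$-map* is a $\lambda$-Lipschitz map from $\mathbf K$ to nonempty subsets of $\mathbf K$ with at most $Q$ points, equal to $\{0\}$ outside a bounded set. A fixed point $\xi$ of $\Psi$ is *flat* if $\xi\in\Psi(u)$ for all $u$ near $\xi$.

Suppose that $\Sigma$ is $\lambda$-Lipschitz and that, for some $r\in(0,1)$, it is constant on each of the balls $B_r(\pm1)$, with value $\{\pm1,p_\pm\}$, where $p_\pm\ne\pm1$. Given a $(Q,\lambda)$-map $\Psi$, define $\Sigma*\Psi$ by replacing, for $u\in B_r(\pm1)$, the point $\pm1$ of $\Sigma(u)$ with the set
$$\pm1+\delta\,\Psi\big((u\mp1)/\delta\big).$$
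Take $\delta>0$ so small that the new points lie in $B_{r/2}(\pm1)$ and nothing changes for $u$ outside the balls $B_{r/2}(\pm1)$. The map $\Sigma*\Psi$ is $\lambda$-Lipschitz locally, and hence globally. It has at most $Q+1$ values on $B_r(\pm1)$. Each flat fixed point $\xi$ of $\Psi$ gives two flat fixed points $\pm1+\delta\xi$ of $\Sigma*\Psi$.

Let $P$ be the projection onto the closed unit disc, and put
$$\omega(u)=(1+u-Pu)\min\{1,(4-|u|)^+\}.$$
This function is Lipschitz, real on $\mathbf R$, and equal to $1$ on the unit disc. It is nonzero exactly on $\{|u|<4\}\setminus\{-2\}$, and it has winding number one on the circle $|u|=3$. For a large constant $R\ge2$, define
$$\Sigma(u)=\{\pm\omega(u/R)\}\quad\text{if }\mathbf K=\mathbf R,\qquad \Sigma(u)=\{w:w^2=\omega(u/R)\,|\omega(u/R)|\}\quad\text{if }\mathbf K=\mathbf C .$$
Polar coordinates show that $\zeta\mapsto\{w:w^2=\zeta|\zeta|\}$ is $1$-Lipschitz. So $\Sigma$ is a $(2,\lambda)$-map for large $R$, and it equals $\{1,-1\}$ on $B_2(0)$. With $r=1/2$, put
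$$\Psi_1\equiv\{0\},\qquad\Psi_{Q+1}=\Sigma*\Psi_Q.\tag{3}$$
Then $\Psi_Q$ is a $(Q,\lambda)$-map with $2^{Q-1}$ flat fixed points.

For $\mathbf K=\mathbf C$, these maps have no proper continuous selections, in the following sense.

(∗) *Let $D$ be a closed disc outside which $\Psi_Q=\{0\}$. If $\Gamma$ is continuous on $D$ in the Hausdorff metric and $\emptyset\ne\Gamma(u)\subset\Psi_Q(u)$ on $D$, then $\Gamma=\Psi_Q$ on $D$.*

This is trivial for $Q=1$. Assume it for $Q$, and let $\Gamma$ be such a selection of $\Psi_{Q+1}$. The set $\{(u,w):0\ne w\in\Sigma(u)\}$ is a double cover of a punctured disc, and it is connected because the winding number is odd. Remove from it the two open discs $\{(u,\pm1):|u\mp1|<r\}$, and call the remaining connected set $Z$. Near each point of $Z$, the graph of $\Psi_{Q+1}$ is the graph of one continuous function. Thus $Z\cap\operatorname{graph}\Gamma$ is open and closed in $Z$. It contains a point over $u=0$, so it is all of $Z$.

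On $B_r(\pm1)$, the two parts of $\Gamma(u)$ lying near $1$ and near $-1$ are separated, and each varies continuously. The part near $\pm1$ is nonempty on the boundary circle, and therefore on the whole disc. By the induction hypothesis, it contains all the new points. Where $\Sigma(u)=\{0\}$ there is nothing to prove, so (∗) follows.

We now place copies of $\Psi_Q$ near the origin. For $n\ge1$, let $y_n=4^{-n}$ and $c_n=2y_n/(1+2y_n)$, and let $\Psi^n$ be the map $\Psi_Q$ constructed with $\lambda=c_n$. Define $F$ by
$$F^{-1}(y)=y+\delta_n\Psi^n\Big(\frac{y_n-y}{c_n\delta_n}\Big)\quad\text{if }|y-y_n|\le y_n/2,$$
and by $F^{-1}(y)=\{y\}$ outside these disjoint balls. Take $\delta_n>0$ so small that the second term is $\{0\}$ for $|y-y_n|\ge y_n/4$. Then $F^{-1}$ is $2$-Lipschitz, has at most $Q$ values, and satisfies $F^{-1}(0)=\{0\}$.

Let $f(x)=x^2$ and $v_n=y_n+y_n^2$, and let $\xi$ be a flat fixed point of $\Psi^n$. For $t$ near $\xi$, the points
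$$u=y_n-c_n\delta_nt,\qquad x=u+\delta_n\xi=y_n+\delta_n(\xi-c_nt)$$
satisfy $x\in F^{-1}(u)$. Thus $x\in(f+F)^{-1}(v_n)$ provided that $u+x^2=v_n$. This equation reduces to
$$2y_n(\xi-t)+\delta_n(\xi-c_nt)^2=0 ,$$
which has a root $t\in\mathbf K$ tending to $\xi$ as $\delta_n\to0$. For small $\delta_n$, different $\xi$ give different $x$, because $\xi-c_nt\to(1-c_n)\xi$. We choose $\delta_n$ accordingly and obtain $2^{Q-1}$ points of $(f+F)^{-1}(v_n)$, all in $B_{3y_n}(0)$. Hence (L4)$_{Q'}$ fails around $(0,0)$ for $Q'<2^{Q-1}$.

Finally, let $\mathbf K=\mathbf C$, and let $G$ be a selection of $(f+F)^{-1}$ with property (L4)$_{Q'}$ around $(0,0)$. By (i), the selection $\Gamma=(-f+G^{-1})^{-1}$ of $F^{-1}$ is pseudo-Lipschitz around $(0,0)$. Since $\Gamma(y)\subset B_{2|y|}(0)$, it is Lipschitz and has nonempty values near $0$. By (∗), applied on each small ball $B_{y_n/2}(y_n)$, we have $\Gamma=F^{-1}$ near $0$. Now $x\in\Gamma(u)$ means that $x\in G(u+x^2)$. So, for large $n$, the set $G(v_n)$ contains all the points found above, and $Q'\ge2^{Q-1}$. ∎

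*Proof of Theorem 2.* Every finite nonempty set of fixed points of a $\lambda$-Lipschitz map satisfies (1). The upper bounds therefore follow from the lemma and the inequality $Q^Q\le e^QQ!$. The maps (3) show that $N(Q,\lambda)\ge2^{Q-1}$ for every $\lambda>0$.

For $\lambda>1/3$, define on $\mathbf R$
$$v(u)=\max\{-\tfrac13,\min\{\lambda u,\tfrac13\}\},\qquad\Sigma'(u)=\{v(u)+\tfrac23,\ -v(u),\ v(u)-\tfrac23\}.$$
This map is $\lambda$-Lipschitz. It equals $\{1,-\frac13\}$ near $1$ and $\{-1,\frac13\}$ near $-1$, and it has $0$ as a fixed point. For $Q\ge3$, the map $\Sigma'*\Psi_{Q-1}$ has at most $Q$ values and at least $2^{Q-1}+1$ fixed points. This proves (i).

It remains to prove the lower bound in (ii) for $k\ge1$. We will construct many single-valued contractions that have distinct fixed points but take few distinct values at any one point. All spaces below carry the maximum norm.

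Since $\lambda>\lambda_k$, we have $\lambda>1/2$ and $2\lambda^{k+1}>1-\lambda$. For $\eta>0$, put $H_0=1$ and
$$H_j=\lambda(H_{j-1}-\eta),\quad D_j=\min\{1,2H_j\},\quad L_j=D_j-H_j\quad(1\le j\le k),\qquad g=1-\lambda+\eta .$$
As $\eta\to0$, the number $\lambda D_k$ tends to $\min\{\lambda,2\lambda^{k+1}\}>1-\lambda$. Fix $\eta$ so small that $H_k>0$ and $g<\lambda D_k$. Then $H_j$ is decreasing in $j$, and
$$0<L_j\le H_j<\lambda D_j,\qquad(1-\lambda)D_j<g<\lambda D_j\qquad(1\le j\le k).\tag{4}$$
Fix an integer $m\ge1/((1-\lambda)\eta)$; note that $m\ge2$. For an integer $n\ge m$, let $X$ be the compact convex set of $k\times n$ matrices $a$ such that
$$|a_{jb}|\le1\ \text{ for all }j,b,\qquad\sum_{b=1}^na_{jb}^+\le\frac1{1-\lambda}\ \text{ for all }j .$$
For a word $z\in\{1,\dots,n\}^k$, let $\xi_z\in X$ be the matrix whose $j$th row has $H_j$ in column $z_j$ and $-L_j$ elsewhere. We claim that there are $\lambda$-Lipschitz functions $\pi_z:X\to X$ such that

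(A) $\pi_z(\xi_z)=\xi_z$;

(B) for every word $x$, the functions $\pi_z$ with $z\ne x$ coincide near $\xi_x$;

(C) for every $a\in X$, there are at most $m^kn$ distinct points $\pi_z(a)$.

Let $\mu_j(a)$ be the $m$th largest entry in row $j$, and put $\tilde a_{jb}=\max\{a_{jb},\mu_j(a)\}$. The function $a\mapsto\tilde a$ is $1$-Lipschitz and fixes every $\xi_z$. For $a\in X$ we have $\mu_j(a)\le\eta$. Call column $b$ *marked* in row $j$ if $a_{jb}>\mu_j(a)$. Each row has at most $m-1$ marked columns.

Define
$$t_j(s)=\big(\lambda s-g+(1-\lambda)H_j\big)^+-\big(-\lambda s-g+(1-\lambda)L_j\big)^+ .$$
This function is $\lambda$-Lipschitz, vanishes at $0$, and is nonpositive for $s\le\eta$. Moreover,
$$t_j(H_j)=(H_j-g)^+,\qquad t_j(-L_j)=-(L_j-g)^+.\tag{5}$$
Put
$$\tau(a)_{jb}=t_j(\tilde a_{jb}),\qquad r_z(a)=\lambda\max_j\,(H_j-\tilde a_{jz_j})^+,$$
$$p_z(a)_{jb}=\begin{cases}\max\{\tau(a)_{jb},\ H_j-r_z(a)\}&\text{if }b=z_j,\\[2pt]\min\{\tau(a)_{jb},\ r_z(a)-L_j\}&\text{if }b\ne z_j.\end{cases}$$
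The functions $\tau$, $r_z$, and $p_z$ are $\lambda$-Lipschitz. For $a\in X$, the unmarked entries of $\tau(a)$ are nonpositive, so $\tau(a)_{jb}^+\le\lambda a_{jb}^+$ for all $j,b$. Hence the positive entries in a row of $p_z(a)$ have sum at most $\lambda/(1-\lambda)+1=1/(1-\lambda)$. All entries lie in $[-1,1]$, so $p_z(X)\subset X$.

Next let $\sigma$ act on each row as follows. If $a'\ge a''$ are the two largest entries of the row, replace each entry by its maximum with
$$\min\{0,\max\{a'',-a'\}\}.$$
The function $\sigma$ is $1$-Lipschitz, maps $X$ into $X$, and fixes every $\xi_z$, since $L_j\le H_j$. It leaves positive entries unchanged. It replaces all the nonpositive entries of a row by the displayed number, as one sees by considering the cases $a'>0$ and $a'\le0$. Define $\pi_z=\sigma\circ p_z$.

Property (A) follows from (5) and $r_z(\xi_z)=0$.

To prove (B), let $z\ne x$. Then $r_z(\xi_x)=\lambda\max\{D_j:z_j\ne x_j\}$. We use (5) to compare $\tau(\xi_x)$ with $\xi_z$. At an entry where $\xi_x$ and $\xi_z$ agree, the difference is at most $g$. At an entry where they disagree, the row $j$ has $z_j\ne x_j$, and the difference is at most $\max\{H_j,D_j-g\}<\lambda D_j$. Thus (4) gives
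$$\|\tau(a)-\xi_z\|<r_z(a)$$
for $a=\xi_x$, and by continuity for all nearby $a$. For such $a$ we have $p_z(a)=\tau(a)$, which is independent of $z$.

To prove (C), fix $a\in X$. The *pattern* of $z$ is obtained by replacing $z_j$ with a star whenever $z_j$ is unmarked in row $j$. There are at most $m^k$ patterns, and $r_z(a)$ depends only on the pattern. A pattern without stars determines $z$. Otherwise, let $i$ be the first starred position. For every starred position $j>i$, we have
$$r_z(a)\ge\lambda(H_i-\eta)=H_{i+1}\ge H_j .$$
Consequently, the entries of $p_z(a)$ in the unmarked columns of row $j$ are all nonpositive. Changing $z_j$ to another unmarked column only interchanges two of these entries, and this does not affect $\sigma(p_z(a))$. So $\pi_z(a)$ is determined by the pattern and by $z_i$, which proves (C).

We now nest these families. For $s\ge0$, let $T_s$ denote truncation of every coordinate to $[-s,s]$. Note that $T_s(X)\subset X$ and
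$$\|T_s(a)-T_{s'}(a')\|\le\max\{\|a-a'\|,|s-s'|\}.$$
By induction on $Q$, we construct a compact convex set $X_Q$, invariant under all truncations, and a finite family $\mathcal G_Q$ of $\lambda$-Lipschitz self-maps of $X_Q$. The members of $\mathcal G_Q$ will have distinct fixed points and will take at most $Q$ distinct values at each point. For $Q<m^{k+1}$, take $X_Q=\{0\}$ with its only self-map.

For $Q\ge m^{k+1}$, take $X$ and $\pi_z$ as above with $n=\lfloor Q/m^k\rfloor$. Choose $\delta>0$ so that the balls $B_\delta(\xi_x)$ are disjoint and (B) holds on them. After rescaling, we may assume that $X_{Q-1}\subset B_{\lambda\delta}(0)$. Put $X_Q=X\times X_{Q-1}$, and let $\mathcal G_Q$ consist of the functions
$$(a,a')\mapsto\big(\pi_z(a),\,T_{s}(\psi(a'))\big),\qquad s=\lambda(\delta-\|a-\xi_z\|)^+,$$
where $z$ is a word and $\psi\in\mathcal G_{Q-1}$. Each of them is $\lambda$-Lipschitz and fixes $(\xi_z,\xi')$, where $\xi'$ is the fixed point of $\psi$.

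If $a$ lies in none of the balls $B_\delta(\xi_x)$, then all second components vanish, and (C) gives at most $Q$ values. If $a\in B_\delta(\xi_x)$, then the functions with $z\ne x$ have one common value by (B), and those with $z=x$ have at most $Q-1$ values. This completes the induction, and
$$|\mathcal G_Q|=n^k|\mathcal G_{Q-1}|\ge\Big(\frac Q{2m^k}\Big)^k|\mathcal G_{Q-1}|\qquad(Q\ge m^{k+1}).$$
Hence $|\mathcal G_Q|\ge C^{-Q}(Q!)^k$ for a constant $C=C(\lambda)$. The map $\Phi(u)=\{\psi(u):\psi\in\mathcal G_Q\}$ is $\lambda$-Lipschitz, has at most $Q$ values, and has $|\mathcal G_Q|$ fixed points. ∎

*Remark.* The transitions at $1/3$ and $1/2$ also occur in Theorem 1. For $\lambda>1/3$, the map $\Sigma'*\Psi_{Q-1}$ is defined on all of $\mathbf R$. For $\lambda>1/2$, take $k=1$ in the last construction. The formulas define $\lambda$-Lipschitz functions on all of $\mathbf R^n$ satisfying (A) and (B), and (C) is not needed because there are only $n$ functions. Nesting with $n=Q$ for $Q>m$, and rescaling so that the fixed points lie in $B_{\lambda\delta}(0)$, gives a map on a whole normed space with at most $Q$ values and at least $Q!/m!$ fixed points.

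In either case, apply $T_s$ to the values at $u$, with $s=\lambda(R-\|u\|)^+$ and $R$ large. The resulting map $\Phi$ keeps these fixed points and equals $\{0\}$ outside a bounded set. Put $F^{-1}(y)=\delta_l\Phi((y-y_l)/\delta_l)$ on small disjoint balls around points $y_l\to0$, and $F^{-1}(y)=\{0\}$ elsewhere, with the $\delta_l$ small enough that the definitions match. Let $f(x)=-x$. Then $\gamma\varepsilon=\lambda$, and $(f+F)^{-1}(y_l)$ contains $\delta_l\xi$ for every fixed point $\xi$ of $\Phi$. We do not know whether exponents $k\ge2$ in Theorem 1(ii) are sharp, since the corresponding examples are not defined on a linear space.

*Proof of Lemma.* Let $x\in S$. By (1), we have $x\in\Phi(x)$. Assign to each $z\in S\setminus\{x\}$ a nearest point of $\Phi(x)$; this point is not $x$, because $\lambda<1$. Grouping together the elements with the same assigned point partitions $S\setminus\{x\}$ into $q(x)\le|\Phi(x)|-1$ nonempty sets, which we call *$x$-classes*. If $z$ and $w$ belong to the same $x$-class, then
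$$\rho(z,w)\le\lambda\big(\rho(z,x)+\rho(w,x)\big).\tag{6}$$
By the triangle inequality, it follows that
$$\rho(z,x)\le K\rho(w,x),\qquad K=\frac{1+\lambda}{1-\lambda}.\tag{7}$$

For (a), we show that $\sum_{x\in S}2^{-q(x)}\le1$ for any finite metric space $S$ equipped with partitions satisfying (6). The proof merges two points at a time, as in Huffman's coding procedure [2, Chapter 5]. If $|S|=1$, the sum is $1$. Otherwise, choose a closest pair $x,x'$ in $S$, labeled so that $q(x)\le q(x')$. If some $z\ne x'$ were in the $x$-class of $x'$, then (6) would give
$$\rho(z,x')\le\frac{2\lambda}{1-\lambda}\,\rho(x,x')<\rho(x,x'),$$
which is impossible. So $\{x'\}$ is an $x$-class. Delete $x'$ from $S$ and from all the classes. Then $q(x)$ decreases by one, and no other $q(z)$ increases. Since
$$2^{-(q(x)-1)}\ge2^{-q(x)}+2^{-q(x')},$$
the sum does not decrease. Part (a) follows by induction on $|S|$.

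For (b), we use a nested pigeonhole argument of the kind introduced by Erdős and Rado [6]. Put
$$\kappa=2\lambda^{k+1},\qquad\theta=\lambda(1+\kappa),\qquad c=\max\{\tfrac12,\kappa\}.$$
The assumption $\lambda<\lambda_{k+1}$ says exactly that $\theta<1$. Also $\kappa<1$: this is clear if $\lambda<1/2$, and otherwise $\kappa<(1-\lambda)/\lambda\le1$. Fix an integer $J\ge1$ with $\theta^J\le1/4$.

We need a covering estimate. If a ball $B_r(p)$ meets $S$ and $r\le\operatorname{diam}S$, then $p\in U$. By (1), the set $S\cap B_r(p)$ is then covered by at most $Q$ balls of radius $\lambda r$. Now let $z\in S$ and $s\le\operatorname{diam}S$. The part of a $z$-class lying in $B_s(z)$ is contained in one ball of radius $\lambda s$. Applying the preceding observation $k$ times, we obtain:

(∗∗) *The part of a $z$-class lying in $B_s(z)$ is a union of at most $Q^k$ sets of diameter at most $\kappa s$.*

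For $z\in S$ and $\Delta>0$, let $a(z,\Delta)$ be the number of $z$-classes that meet $\{w:\theta^J\Delta<\rho(w,z)\le\Delta\}$. We construct sets $S=S_0\supset S_1\supset\cdots$. Suppose that $\Delta_i=\operatorname{diam}S_i>0$. Choose $z_i\in S_i$ minimizing $a(\cdot,\Delta_i)$ over $S_i$, and call the minimum $a_i$. Every point of $S_i$ is at distance at least $\Delta_i/2$ from some other point of $S_i$, so $a_i\ge1$.

If at least half of $S_i$ lies in the ball with center $z_i$ and radius $\theta^J\Delta_i$, let $S_{i+1}$ be that part. Its diameter is at most $\Delta_i/2$.

Otherwise, call the index $i$ *outer*. More than half of $S_i$ now lies in the $J$ annuli
$$\{w:\theta s<\rho(w,z_i)\le s\},\qquad s=\Delta_i,\ \theta\Delta_i,\ \dots,\ \theta^{J-1}\Delta_i ,$$
and each annulus meets at most $a_i$ of the $z_i$-classes. By (∗∗), there are a radius $s_i\le\Delta_i$ and a set $S_{i+1}\subset S_i$ such that $|S_i|\le2Ja_iQ^k|S_{i+1}|$ and
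$$\operatorname{diam}S_{i+1}\le\kappa s_i,\qquad\theta s_i<\rho(w,z_i)\le s_i\quad\text{for }w\in S_{i+1}.\tag{8}$$

In both cases $\Delta_{i+1}\le c\Delta_i$, and $c<1$. The process therefore ends with a single point $x$. If $\nu$ is the number of outer indices, then
$$|S|\le Q^{k\nu}\prod_i(2Ja_i)\le Q^{k\nu}(2J)^{\sum_ia_i}.\tag{9}$$
We bound both exponents by counting $x$-classes.

For an outer index $i$, (8) shows that $z_i\ne x$. If $i<j$ are outer indices, then $x,z_j\in S_{i+1}$, and (8) gives
$$\rho(z_i,z_j)>\theta s_i=\lambda(s_i+\kappa s_i)\ge\lambda\big(\rho(z_i,x)+\rho(z_j,x)\big).$$
By (6), the points $z_i$ and $z_j$ lie in different $x$-classes. Hence $\nu\le Q-1$.

Next, $a_i\le a(x,\Delta_i)$, because $x\in S_i$. By (7), the distances from $x$ to the points of a given $x$-class lie in an interval $[t,Kt]$. That class is counted in $a(x,\Delta_i)$ only if $t\le\Delta_i<K\theta^{-J}t$. Since $\Delta_{i+1}\le c\Delta_i$, this happens for at most
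$$\ell=1+\frac{\log(K\theta^{-J})}{\log(1/c)}$$
indices $i$. Thus $\sum_ia_i\le\ell(Q-1)$, and (9) proves (b) with $C=(2J)^\ell$. ∎

We close with two consequences. The first says which of the new properties obey the inverse mapping theorem in its original form.

**Corollary 1.** *Let $X$, $Y$, $F$, $x_0$, and $y_0$ be as in Theorem 1, let $f$ be strictly stationary at $x_0$, and let $i\in\{3,4\}$. Then $F^{-1}$ has $(\mathrm Li)_Q$ around $(y_0,x_0)$ for some $Q$ if and only if $(f+F)^{-1}$ has $(\mathrm Li)_{Q}$ around $(y_0+f(x_0),x_0)$ for some $Q$. For a prescribed $Q$, the equivalence holds for all such data if and only if $Q\le2$.*

*Proof.* Apply Theorem 1 to $F$ and $f$, and also to $f+F$ and $-f$. The equality $2^{Q-1}=Q$ holds exactly for $Q=1,2$. For $Q\ge3$, use the examples in Theorem 1. ∎

The second consequence shows that the exponential increase cannot occur for finite-dimensional variational inequalities over convex sets. Consider the problem of finding $x\in\mathbf R^n$ with
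$$y\in\phi(x)+\partial\Omega(x),\tag{10}$$
where $\Omega$ is closed and convex, and $\partial\Omega(x)$ is its normal cone at $x$. Suppose that $x_0$ is a solution for $y=0$ and that $\phi$ is strictly differentiable at $x_0$. The linearized problem is
$$y\in\phi(x_0)+\nabla\phi(x_0)(x-x_0)+\partial\Omega(x).\tag{11}$$
For (11), property (L4)$_1$ of the solution map is Robinson's strong regularity [11]. If $\Omega$ is polyhedral, the pseudo-Lipschitz property already forces $Q=1$ [4]. For general convex sets, a pseudo-Lipschitz solution map can have several branches. See the examples of Ma and Sun discussed by Ouyang and Milzarek [9], who use the local degree to study such branching for definable subdifferentials.

**Corollary 2.** *Under these assumptions, the following are equivalent for every $Q$.*

(i) *The solution map of* (10) *has property* (L4)$_Q$ *around $(0,x_0)$.*

(ii) *The solution map of* (11) *has property* (L4)$_Q$ *around $(0,x_0)$.*

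*Proof.* By Corollary 1, we may assume that both maps have (L4)$_{Q'}$ for some $Q'$. We must show that the least such $Q'$ is the same for both.

Let $\phi_0$ be the affine function in (11), put $f=\phi-\phi_0$ and $\phi_t=\phi_0+tf$, and let $P$ be the projection onto $\Omega$. Define
$$g_t(z)=\phi_t(Pz)+z-Pz,\qquad z_0=x_0-\phi(x_0).$$
The function $z\mapsto(g_t(z),Pz)$ is a homeomorphism from a neighborhood of $z_0$ onto a neighborhood of $(0,x_0)$ in the graph of $(\phi_t+\partial\Omega)^{-1}$. Its inverse is $(y,x)\mapsto x+y-\phi_t(x)$. Hence $g_0$ and $g_1$ are continuous, open, and finite-to-one near $z_0$.

A continuous open map with discrete fibers, from a domain in $\mathbf R^n$ to $\mathbf R^n$, is sense-preserving or sense-reversing [15]. The largest cardinality of its fibers in any sufficiently small neighborhood of a point is the absolute value of its local degree at that point [10, Proposition I.4.10]. (For $n=1$, such a map is strictly monotone.) It therefore suffices to compare the local degrees of $g_0$ and $g_1$ at $z_0$.

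Let $A$ be the solution map of (11), with pseudo-Lipschitz constant $\gamma$. If $g_t(z)=0$ with $t\in[0,1]$ and $z$ near $z_0$, then $x=Pz$ belongs to $A(-tf(x))$. Since $x_0$ is isolated in $A(0)$,
$$\|x-x_0\|=\operatorname{dist}(x,A(0))\le\gamma\|f(x)\|\le\tfrac12\|x-x_0\|$$
on a neighborhood independent of $t$. Thus $x=x_0$ and $z=z_0$. The two local degrees agree by homotopy invariance. ∎
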